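\documentclass[journal,comsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\boldsymbol{R}}

\begin{document}

\title{Delay-Constrained Input-Queued Switch with Arbitrary Periods and Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the timely throughput of an input-queued switch carrying periodic flows, where a packet expires when the next packet of its flow arrives. Deng, Wong, Chen, Han and Hou showed that if all flows have the same period and start together, the capacity region is the polytope $\cP$ defined by the port capacities and the arrival rates. We allow arbitrary periods and offsets. If every period is at least $T\ge2$, we prove that the capacity region lies between $(1-O(\log^2T/T))\cP$ and $\cP$, whatever the switch size and the longest period. Standard rounding methods give a gap of $O(T^{-1/2})$. When several flows may share an input-output pair, our gap is optimal up to the factor $\log^2T$: a $5\times5$ switch with two distinct periods has gap $\Omega(1/T)$. With at most one flow per pair, we prove a lower bound of $\Omega(1/T^2)$. The achievability proof lets a flow be served on either side of a deadline and balances the consequences using Ky Fan's theorem. It allows packet loss and does not give a polynomial-time scheduler.
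\end{abstract}

\section{Introduction}
An input-queued switch can transfer one matching between its inputs and outputs in each slot. In real-time applications, only the packets transferred before their deadlines are useful. Their long-run rate is the \emph{timely throughput}, and the achievable timely throughputs form the capacity region.

Deng \emph{et al.}\ \cite{deng} determined this region for \emph{frame-synchronized} traffic, in which every input-output pair receives a packet at the start of each frame and all packets expire at its end. Their Theorem~2 says that two obvious necessary conditions are sufficient: no port is overloaded, and no flow exceeds its arrival rate. For more general traffic they gave a Markov decision process of exponential size, and left an efficient treatment open.

The same two conditions define a polytope $\cP$ for flows with different periods and offsets. Several works bear on how much of $\cP$ is achievable. Giles and Hajek \cite{giles} showed that all packets can be delivered when the port loads are at most $1/4$. They also allowed full load when the flows start together and each period divides every longer one. Li, Deng and Han \cite{li} gave two further sufficient conditions for zero loss in an $N\times N$ switch with at most one flow per pair. One requires all periods to be at least $N$, and the other requires the flows to fit a Latin square of matchings. Szymanski \cite{szymanski} schedules at full load, but allows service to lag by several periods. Jahanjou, Rajaraman and Stalfa \cite{jahanjou} used a rounding theorem of Karp \emph{et al.}\ \cite{karp} to meet all deadlines of a fractionally feasible set of unit packets, given one extra unit of capacity at each port. Applied to groups of $\sqrt T$ slots, where $T$ is the shortest period, this method achieves $(1-O(T^{-1/2}))\cP$; see Sec.~\ref{sec:compare}. We know of no better earlier bound for general periods and switch sizes.

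In this work the deadline equals the period, as in \cite{deng}, and the periods and offsets are arbitrary. Our results on the capacity region $\cR$ are as follows.
\begin{itemize}
\item If all periods are at least $T\ge2$, then
\[
\left(1-O\left(\frac{\log^2T}{T}\right)\right)\cP\subseteq\cR\subseteq\cP
\]
with an absolute constant (Theorem~\ref{thm:main}). The guarantee holds for all flows simultaneously.
\item The gap cannot be smaller than $1/(21T)$ in general, even for a $5\times5$ switch with periods $T$ and $3T/2$ (Theorem~\ref{thm:lower}). This example has several flows per input-output pair. With at most one flow per pair, the same theorem gives $1/(21T^2)$.
\end{itemize}
Thus the description in \cite{deng} cannot remain exact for general periodic traffic. When flows may share pairs, its worst-case relative error is $T^{-1+o(1)}$. The upper bound is asymptotic, since our constant is large, and it concerns throughput rather than zero loss.

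The proof repeatedly halves a time interval along Euler tours, a method of Gabow \cite{gabow} that is related to the recursive decomposition in \cite{szymanski}. Halving respects port capacities but ignores deadlines. We therefore reserve two consecutive packets for a transmission near a deadline, and send the unused one elsewhere afterwards. The extra traffic is controlled by a vector version of the fair splitting theorem of Alishahi and Meunier \cite{am}. Cutting alternating cycles to preserve linear side constraints also appears in work on budgeted matchings \cite{gz}.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms have base two. A \emph{port} is an input or an output, and $|J|$ is the number of slots in an interval $J$.

\section{System Model and Problem Formulation}

\subsection{System Model}
\textbf{Traffic Pattern.} An $N\times N$ switch carries a finite set $\cF$ of flows. Each flow joins an input to an output, and $\cF(v)$ is the set of flows using port $v$. A pair may carry any number of flows. Slots are numbered from $0$. Flow $e$ has an integer period $T_e\ge1$ and an integer offset $o_e\ge0$. Its packets arrive in slots $o_e+kT_e$, $k=0,1,\dots$. The \emph{lifetime} of a packet consists of the $T_e$ slots beginning with its arrival slot. The model of \cite{deng} has one flow per pair, equal periods and zero offsets.

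\textbf{Scheduling Policy.} In each slot, a policy delivers a set of packets that are within their lifetimes, using each port at most once. A packet is delivered at most once. The policy knows the traffic pattern and may be randomized.

\subsection{Problem Formulation}
Let $D_e(t)$ count the deliveries of flow $e$ in the first $t$ slots. Its timely throughput is $\liminf_{t\to\infty}\mathbb E[D_e(t)]/t$. The capacity region $\cR$ consists of the vectors $\bR=(R_e)\ge0$ for which some policy gives every flow $e$ timely throughput at least $R_e$. Let $\cP$ be the polytope
\begin{subequations}\label{eq:P}
\begin{align}
&\sum_{e\in\cF(v)}R_e\le1,&&\text{for every port }v,\\
&0\le R_e\le1/T_e,&&\text{for every flow }e.
\end{align}
\end{subequations}
Counting deliveries at a port and arrivals of a flow gives $\cR\subseteq\cP$. We ask how small $\epsilon$ can be in the reverse inclusion $(1-\epsilon)\cP\subseteq\cR$.

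\section{A Topological Approach}
This section develops the rounding tools. The first is the argument of Beck and Fiala \cite{bf}, in a standard randomized form.

\begin{lemma}\label{lem:bf}
Consider finitely many random variables $\xi_g$, each with a prescribed distribution on a finite set. For each value $a$ of $\xi_g$, let $u_g(a)$ be a real vector with $\|u_g(a)\|_1\le\Delta$. The variables have a joint distribution with the prescribed marginals under which, always,
\[
\Big\|\sum_g\big(u_g(\xi_g)-\mathbb E[u_g(\xi_g)]\big)\Big\|_\infty\le2\Delta .
\]
\end{lemma}
\begin{IEEEproof}
Start with $x_{g,a}=\Pr(\xi_g=a)$. Call an entry \emph{fractional} if it lies in $(0,1)$, and suppose there are $n>0$ such entries. They belong to at most $n/2$ variables. Call coordinate $i$ \emph{active} if the sum of $|u_g(a)_i|$ over the fractional entries exceeds $2\Delta$. Fewer than $n/2$ coordinates are active.

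Hence some nonzero direction, supported on the fractional entries, preserves every $\sum_ax_{g,a}$ and every active coordinate of $\sum_{g,a}x_{g,a}u_g(a)$. Move forward or backward in this direction until another entry reaches $0$ or $1$, choosing the probabilities so that the mean displacement is zero. Repeat until $x$ is integral. The marginals are preserved. A coordinate is constant while active, and changes by at most $2\Delta$ in total afterwards.
\end{IEEEproof}

We next use the following theorem of Ky Fan \cite{fan}. Let $A_1,\dots,A_n$ be closed subsets of the sphere $S^{d-1}$ such that $A_i\cap(-A_i)=\emptyset$ and the sets $A_i,-A_i$ cover the sphere. Then there are $i_1<\dots<i_d$ and a point $x$ with $(-1)^{k}x\in A_{i_k}$ for every $k\in[d]$.

The next lemma is modeled on \cite{am}, where the sizes of the classes are balanced.

\begin{lemma}\label{lem:fan}
Let $[n]$ be partitioned into classes, and let $u_1,\dots,u_n\in[-1,1]^q$. There is $s\in\{-1,0,1\}^n$ whose nonzero entries alternate in sign, such that every class $V$ contains at most $q$ zeros and
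\[
\Big\|\sum_{i\in V}s_iu_i\Big\|_\infty\le q+1 .
\]
\end{lemma}
\begin{IEEEproof}
Give zeros to every class of size at most $q$ and discard these classes. If none remains, we are done.

In each remaining class $V$, choose vectors $u_i'$ with $\|u_i'-u_i\|_\infty\le1/|V|$ and the following property: every signed sum of $|V|-q+1$ of them forms a basis of $\mathbb R^q$ with the other $q-1$. This is possible because it only requires finitely many nonzero polynomials not to vanish. The polytope
\[
Q_V=\Big\{x\in[-1,1]^V:\ \sum_{i\in V}x_iu_i'=0\Big\}
\]
then has dimension $|V|-q$, and each of its points has at most $|V|-q$ coordinates equal to $\pm1$.

The product $Q=\prod_VQ_V$ is symmetric about the origin and has dimension $d=\sum_V(|V|-q)$. Radial projection identifies its relative boundary with $S^{d-1}$. Apply Fan's theorem to $A_i=\{x\in Q:x_i=1\}$. We obtain $x\in Q$ with $d$ coordinates that equal $\pm1$ and alternate in sign. Each class contains at most $|V|-q$ of them, and therefore exactly that many. Keep these coordinates and replace the others by zero to obtain $s$. We have $\|\sum_{i\in V}x_iu_i\|_\infty\le1$, and the $q$ replacements change this sum by at most $q$.
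\end{IEEEproof}

We apply this lemma to a \emph{block} of $2^j$ consecutive \emph{cells}, each consisting of $b$ slots. The block holds a finite set of \emph{tickets}. A ticket $\tau$ is a request to use a given input and a given output; we write $\tau\ni v$ if it uses port $v$. Suppose that the following data are given.
\begin{itemize}
\item Each port has a cost $y_v\ge0$. Put $Y=\sum_vy_v$.
\item Each ticket is labeled \emph{heavy} or \emph{light} at each of its two ports. Port $v$ has $d_v$ tickets, of which $h_v$ are heavy at $v$.
\item Each ticket has a function $g_\tau$ from the cells to $[0,1]^4$, with average $\bar g_\tau$.
\end{itemize}

\begin{lemma}\label{lem:block}
The tickets can be assigned to random cells $c_\tau$, with each $c_\tau$ uniformly distributed, so that the following always hold. Here $d_{v,c}$ is the number of tickets of port $v$ in cell $c$.
\begin{enumerate}
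\item[(a)] Each cell has at most $2^{-j}h_v+13$ tickets heavy at $v$.
\item[(b)] $\sum_{v,c}y_v(d_{v,c}-b)^+\le\sum_vy_v(d_v-2^jb)^++8jY$.
\item[(c)] $\sum_vy_v\big\|\sum_{\tau\ni v}(g_\tau(c_\tau)-\bar g_\tau)\big\|_1\le84jY$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use $j$ rounds. At the start of a round, the block is divided into equal intervals, called parts, and every ticket belongs to a part. We halve all parts at once. A ticket receives a sign $\sigma_\tau$, with $+1$ for the first half of its part and $-1$ for the second. Let $\delta_\tau\in[-\frac12,\frac12]^4$ be the average of $g_\tau$ on the first half minus its average on the whole part. The round changes the average of $g_\tau$ over the current part by $\sigma_\tau\delta_\tau$.

\emph{Trails.} For each port $v$ and part $I$, create two nodes. If $h$ tickets in $I$ are heavy at $v$, attach $2\lfloor h/2\rfloor$ of them to the first node. Attach all other tickets of $v$ in $I$ to the second node. If its degree is odd, add a dummy ticket with $\delta=0$, leading to a new leaf.

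The tickets are now the edges of a bipartite multigraph whose only nodes of odd degree are the new leaves. Decompose each component having such leaves into trails between them. In every other component take one closed Euler tour, which has even length. Two consecutive tickets $(\tau,\tau')$ of a trail form a \emph{pair} at the port where the trail passes from $\tau$ to $\tau'$. Each real ticket belongs to one pair at each of its two ports.

\emph{Signs.} List the pairs trail by trail, in their order along the trail. Start each closed trail with a pair whose port has the smallest cost on that trail. Apply Lemma~\ref{lem:fan} with $q=4$, one class for each port, and vector $u_p=\delta_\tau-\delta_{\tau'}$ for the pair $p=(\tau,\tau')$. If a closed trail receives a zero, also reset the sign of its first pair to zero. Call a pair \emph{broken} if its sign is now zero.

An unbroken pair $p=(\tau,\tau')$ prescribes $\sigma_\tau=s_p$ and $\sigma_{\tau'}=-s_p$. Consecutive unbroken pairs agree on their common ticket because their signs alternate. There is no conflict between the last and first pairs of a closed trail: either the first is broken, or the trail has an even number of pairs and no zeros. Give sign $+1$ to tickets with no prescription. Finally, multiply all signs by one fresh, uniformly random sign. Each ticket then enters either half with probability $1/2$, conditionally on the earlier rounds. This proves uniformity, and the estimates below are unaffected by the last multiplication.

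\emph{Estimates.} Let $k_v$ count the broken pairs at $v$, and $k_{v,I}$ those in part $I$. Lemma~\ref{lem:fan} gives at most four zeros per port. Each reset can be charged to a zero on the same trail whose port costs at least as much. Each node meets at most one closed trail. Therefore
\begin{equation}\label{eq:broken}
\sum_vy_vk_v\le8Y,\qquad k_{v,I}\le6 .
\end{equation}

If $I$ contains $h$ tickets heavy at $v$, each half receives at most $\lceil h/2\rceil+6\le h/2+13/2$ of them. Iterating proves (a).

Suppose that $|I|=2\ell$ and that port $v$ has $d$ tickets in $I$. The halves receive $d',d''\le\lceil d/2\rceil+k_{v,I}$ tickets, where $d'+d''=d$. It follows that
\[
(d'-\ell)^++(d''-\ell)^+\le(d-2\ell)^++k_{v,I}.
\]
Indeed, if both terms on the left are positive, their sum is $d-2\ell$. Otherwise use $\lceil x/2\rceil\le x^+$ for the integer $x=d-2\ell$. Summing and using \eqref{eq:broken} proves (b).

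An unbroken pair at $v$ contributes $s_pu_p$ to $\sum_{\tau\ni v}\sigma_\tau\delta_\tau$. Before the resets, $\sum_ps_pu_p$ had maximum norm at most $5$. Each reset changes it by at most $1$, and each broken pair contributes at most $1$. Hence
\[
\Big\|\sum_{\tau\ni v}\sigma_\tau\delta_\tau\Big\|_1\le4(5+2k_v).
\]
By \eqref{eq:broken}, the cost-weighted sum of these norms is at most $84Y$ per round. This proves (c).
\end{IEEEproof}

\section{A Near-Exact Capacity Region Characterization}
We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that $T_e\ge T\ge2$ for every flow $e$, and put
\[
\epsilon(T)=\min\left\{1,\ \frac{C\log^2T}{T}\right\},\qquad C=1.1\times10^5 .
\]
For every switch size and all offsets,
\[
(1-\epsilon(T))\cP\subseteq\cR\subseteq\cP .
\]
\end{theorem}
\begin{IEEEproof}
Only the first inclusion needs proof. Put $b=2000$. If $T<5b$, then $\epsilon(T)=1$, so assume $T\ge5b$. Let $m\ge0$ be the largest integer for which
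\[
L=(2^{m+1}-1)b\le T/5 .
\]
Then $L>T/15$ and $m+1\le\log T$. Let $H$ be a common multiple of $L$ and all the numbers $3T_e$. We regard time as a cycle of $H$ slots. Any schedule on this cycle can be repeated forever, with only an initial transient caused by the offsets.

\emph{Step 1: Reduction to one objective.}
Fix $\bR\in\cP$ and weights $w_e\ge0$, and put $W=\sum_ew_eR_e$. We will construct a random cyclic schedule whose expected delivered weight is at least
\begin{equation}\label{eq:goal}
(1-\epsilon(T))HW .
\end{equation}
This suffices. There are finitely many cyclic schedules, and a policy can draw one of them at time zero. If no convex combination of their throughput vectors dominated $(1-\epsilon(T))\bR$, a separating hyperplane would give nonnegative weights contradicting \eqref{eq:goal}.

Set $y_v=\sum_{e\in\cF(v)}w_eR_e$, so that $Y=2W$. Call a flow $e\in\cF(v)$, and each of its tickets, heavy at $v$ if $w_e>18y_v$, and light at $v$ otherwise. The flows heavy at $v$ have total rate at most $1/18$.

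\emph{Step 2: Blocks and tickets.}
Divide the cycle into frames of $L$ slots. Divide frame $i$ into consecutive blocks $J(i,0),\dots,J(i,m)$, where $J(i,j)$ has $2^j$ cells of $b$ slots. For $j\ge1$, the \emph{children} of $J(i,j)$ are the four blocks
\[
J(i\pm1,j-1),\qquad J(i\pm2,j-1).
\]
Each block thus has at most four parents, each twice its length.

Fix a flow $e$ and number its packets cyclically. Let $J_k$ be the block, and $c_k$ the cell, containing the arrival slot of packet $k$. Every other block is called \emph{inner} and lies within the lifetime of one packet. Since $T_e\ge5L$, consecutive arrivals are at least five frames apart. The children of $J_k$ are therefore inner. The two earlier children lie in the lifetime of packet $k-1$, and the two later ones in that of packet $k$. Different blocks $J_k$ have no common child.

The flow uses three kinds of tickets.
\begin{itemize}
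\item An \emph{ordinary ticket} belongs to an inner block and carries the packet that is alive there.
\item \emph{Boundary ticket} $k$ belongs to $J_k=J(i,j)$ and reserves both packets $k-1$ and $k$. It has a type $d\in\{1,2\}$. If placed in a cell before $c_k$, it carries packet $k-1$. If placed after $c_k$, it carries packet $k$. If placed in $c_k$, it is \emph{void} and carries nothing.
\item A nonvoid boundary ticket creates a \emph{follow-up ticket} for its other reserved packet. This ticket belongs to $J(i+d,j-1)$ if it carries packet $k$, and to $J(i-d,j-1)$ if it carries packet $k-1$.
\end{itemize}
Ordinary and boundary tickets are called \emph{primary}. When $j=0$ a boundary ticket is necessarily void, so every follow-up has a destination. The cell of a nonvoid ticket always lies within the lifetime of the packet it carries.

\emph{Step 3: Ticket probabilities.}
For the fixed flow, put
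\[
r_e=(1-2b/T)R_e,\qquad z_k=r_e|J_k|\le1/5 .
\]
We want boundary ticket $k$ to exist with probability $z_k$, equally divided between the two types. Let $\phi(J)$ be the resulting probability of a follow-up in an inner block $J$, when boundary tickets are placed in uniform cells. If $J$ is a child of $J_k$, then $\phi(J)\le z_k/2=r_e|J|$; for other inner blocks $\phi(J)=0$. We can therefore ask for an ordinary ticket in $J$ with probability
\[
x(J)=r_e|J|-\phi(J)\ge0 .
\]
With these probabilities, every block $J$ receives $r_e|J|$ tickets of flow $e$ in expectation.

We check that no packet is oversubscribed. Let $\mathcal I_k$ be the set of inner blocks in the lifetime of packet $k$. Let $\ell_k^-$ and $\ell_k^+$ count the slots of $J_k$ before and after $c_k$. The follow-ups carrying packet $k$ have total probability $r_e(\ell_k^-+\ell_{k+1}^+)$. Hence
\begin{align}
&z_k+z_{k+1}+\sum_{J\in\mathcal I_k}x(J)\nonumber\\
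&\quad=r_e\Big(|J_k|-\ell_k^-+\sum_{J\in\mathcal I_k}|J|+|J_{k+1}|-\ell_{k+1}^+\Big)\nonumber\\
&\quad\le r_e(T_e+2b)\le1 .\label{eq:budget}
\end{align}
The expression in parentheses counts the slots from the start of $c_k$ to the end of $c_{k+1}$.

Choose $\theta_k\in[0,1/2]$ with $\theta_k(1-\theta_{k-1})=z_k$ for all $k$. Such numbers exist by Brouwer's theorem, because $(\theta_k)\mapsto(z_k/(1-\theta_{k-1}))$ maps the cube with sides $[0,1/2]$ into itself. Introduce the following random \emph{seeds}, independent for now.
\begin{itemize}
\item The seed $\beta_k$ equals $1$ or $2$ with probability $\theta_k/2$ each, and $0$ otherwise. Boundary ticket $k$ exists exactly when $\beta_k\ne0$ and $\beta_{k-1}=0$. Its type is $\beta_k$.
\item The seed $\alpha_k$ selects $J\in\mathcal I_k$ with probability $x(J)/(1-z_k-z_{k+1})$, and otherwise selects nothing. This is a distribution by \eqref{eq:budget}. If neither boundary ticket $k$ nor $k+1$ exists, packet $k$ receives an ordinary ticket in the selected block, if any.
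\end{itemize}
Consecutive boundary tickets never coexist. Thus the tickets have the required probabilities, and for every outcome of the seeds each packet is reserved or carried by at most one primary ticket.

\emph{Step 4: Choosing the primary tickets.}
For a port $v$ and block $J$, define two functions of the seeds of all flows. The load $\lambda(v,J)$ is the number of primary tickets of $v$ in $J$, plus the expected number of follow-ups of $v$ in $J$ if the existing boundary tickets are placed uniformly. The load $\eta(v,J)$ is the number of primary tickets in $J$ that are heavy at $v$. With independent seeds,
\[
\mathbb E[\lambda(v,J)]\le|J|,\qquad\mathbb E[\eta(v,J)]\le|J|/18 .
\]

The vector of all these loads is a sum of terms, one for each possible boundary ticket and one for the ordinary ticket of each packet. The term of boundary ticket $k$ depends only on $\beta_{k-1},\beta_k$ and has $\ell_1$ norm at most $6$. The ordinary term of packet $k$ depends only on $\beta_{k-1},\beta_k,\beta_{k+1},\alpha_k$ and has norm at most $4$. The terms depending on any one seed therefore have total norm at most $2\cdot6+3\cdot4=24$.

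We now fix the seeds in four rounds: the $\beta_k$ with $k\equiv0$, $1$ and $2\pmod3$, and then the $\alpha_k$. Each flow has a multiple of three packets on the cycle, so each term depends on at most one seed of any round. In a round, apply Lemma~\ref{lem:bf} with $\Delta=24$. The vector of a seed value is the sum of the terms depending on that seed, with earlier seeds fixed and later seeds averaged independently.

Each round changes every averaged load by at most $48$. It also preserves, in expectation, the averaged indicator of each primary ticket with its type and block, since that indicator depends on at most one seed of the round. The primary tickets thus retain the probabilities of Step~3, and always satisfy
\begin{equation}\label{eq:loads}
\lambda(v,J)\le|J|+192,\qquad\eta(v,J)\le|J|/18+192 .
\end{equation}

\emph{Step 5: Placing the tickets in cells.}
Process the blocks in decreasing order of length. When a block is reached, its parents have been processed, so all its tickets are known. Apply Lemma~\ref{lem:block} with fresh randomness. For a boundary ticket, let $g_\tau(c)\in\{0,1\}^4$ indicate which child receives a follow-up if the ticket is placed in $c$. For other tickets let $g_\tau=0$.

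Each ticket is placed uniformly, conditionally on all earlier choices. By Step~3, every cell receives $r_eb$ tickets of flow $e$ in expectation. The void tickets are those in the $H/T_e$ arrival cells. The nonvoid tickets carry distinct packets, whose expected total weight is
\begin{equation}\label{eq:value}
\sum_ew_er_eH(1-b/T_e)\ge(1-3b/T)HW .
\end{equation}

A heavy follow-up comes from a heavy primary ticket in a parent. By \eqref{eq:loads}, the number of tickets in $J$ that are heavy at $v$ is at most
\[
\frac{|J|}{18}+192+4\Big(\frac{2|J|}{18}+192\Big)=\frac{|J|}2+960 .
\]
Lemma~\ref{lem:block}(a) shows that every cell has at most $b/2+973\le b$ tickets heavy at $v$.

The number of all tickets of $v$ in $J$ equals $\lambda(v,J)$ plus one error from each parent. That error is the coordinate belonging to $J$ in the parent's vector $\sum_{\tau\ni v}(g_\tau(c_\tau)-\bar g_\tau)$. Each coordinate of each such vector is used at most once. Summing \eqref{eq:loads} and parts (b) and (c) of Lemma~\ref{lem:block} over all blocks gives
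\begin{align}
\sum_{v,c}y_v(d_{v,c}-b)^+&\le\frac HL\sum_{j=0}^m(192+8j+84j)Y\nonumber\\
&\le\frac HL\,192(m+1)^2Y ,\label{eq:excess}
\end{align}
where $c$ now ranges over all cells of the cycle.

\emph{Step 6: Removing the overload.}
Whenever $d_{v,c}>b$, mark $d_{v,c}-b$ tickets of $v$ in $c$ that are light at $v$. There are enough, since at most $b$ are heavy. Delete all marked and all void tickets. In each cell the remaining tickets form a bipartite multigraph of maximum degree at most $b$. By K\H{o}nig's edge-coloring theorem \cite{konig}, they split into $b$ matchings, one for each slot. This is a valid cyclic schedule.

A ticket marked at $v$ has weight at most $18y_v$. By \eqref{eq:excess}, the deleted weight is at most
\[
18\cdot192\cdot2\,\frac{(m+1)^2}{L}HW\le103680\,\frac{\log^2T}{T}HW .
\]
Subtracting this from \eqref{eq:value}, with $3b=6000$, proves \eqref{eq:goal}.
\end{IEEEproof}

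We add three remarks on Theorem~\ref{thm:main}.

\subsection{Comparison with Direct Rounding}\label{sec:compare}
A direct approach cuts time into intervals of $\ell$ slots and spreads each packet fractionally over the intervals contained in its lifetime. Giving up the two ends of a lifetime costs a fraction $O(\ell/T)$ of the rate. Rounding, by \cite{karp} or Lemma~\ref{lem:bf}, requires $O(1)$ spare slots per interval, a fraction $O(1/\ell)$. The best choice of $\ell$ gives $O(T^{-1/2})$.

In the proof above, boundary tickets recover all but $O(1)$ slots at the ends of a lifetime. Moreover, one application of Lemma~\ref{lem:fan} serves all parts of a block, so the rounding cost is paid once per halving round, however many parts there are.

\subsection{The Special Case of a Common Period}
If all periods equal $T$, the argument of \cite{deng} gives $\cR=\cP$ for arbitrary offsets. Indeed, $T\bR$ lies in the integral polytope given by $0\le x_e\le1$ and $\sum_{e\in\cF(v)}x_e\le T$. It is therefore the mean incidence vector of a random set of flows with maximum degree at most $T$. Draw this set once, split it into $T$ matchings, and repeat them in a fixed order. Every selected flow is served once in each lifetime.

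\subsection{Lack of an Efficient Scheduling Policy}
Our policy repeats a precomputed schedule. Its construction uses Fan's theorem and a cycle whose length may be exponential, so we claim no polynomial running time. The region \eqref{eq:P}, however, has only $2N+2|\cF|$ constraints. For nonnegative, nondecreasing and concave utilities $U_e$, we have $U_e((1-\epsilon)R_e)\ge(1-\epsilon)U_e(R_e)$. Maximizing $\sum_eU_e(R_e)$ over $\cP$ thus determines the optimal network utility within a factor $1-\epsilon(T)$.

\section{A Lower Bound on the Throughput Gap}
We finally show that two distinct periods already force a gap.

\begin{theorem}\label{thm:lower}
Let $T\ge2$ be even. There are traffic patterns with periods in $\{T,3T/2\}$ having the following properties.
\begin{enumerate}
\item[(i)] On a $5\times5$ switch, with several flows allowed per pair, $(1-\epsilon)\cP\subseteq\cR$ implies $\epsilon\ge1/(21T)$.
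\item[(ii)] On a $6T\times6T$ switch, with at most one flow per pair, $(1-\epsilon)\cP\subseteq\cR$ implies $\epsilon\ge1/(21T^2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Write $T=2n$. Take inputs $I_1,\dots,I_5$ and outputs $O_1,\dots,O_5$, with the following six \emph{link flows}.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Flow & Pair & Period & Offset & $R_e$\\ \hline
$e_1$ & $(I_1,O_2)$ & $2n$ & $0$ & $1/(2n)$\\
$e_2$ & $(I_2,O_3)$ & $2n$ & $n$ & $1/(2n)$\\
$e_3$ & $(I_3,O_4)$ & $3n$ & $0$ & $1/(3n)$\\
$e_4$ & $(I_4,O_5)$ & $3n$ & $n$ & $1/(3n)$\\
$e_5$ & $(I_5,O_1)$ & $3n$ & $2n$ & $1/(3n)$\\
$e_6$ & $(I_3,O_1)$ & $3n$ & $0$ & $1/(6n)$\\ \hline
\end{tabular}
\end{center}
The link load at both $I_i$ and $O_i$ is $1/P_i$, where $P_1=P_2=P_3=2n$ and $P_4=P_5=3n$.

For (i), add $P_i-1$ flows from $I_i$ to $O_i$. For (ii), instead enlarge $\{I_i,O_i\}$ to a group of $P_i$ inputs and $P_i$ outputs, and add one flow on every pair in the group except $(I_i,O_i)$. In both cases the added flows have period $P_i$, offset $0$ and rate $1/P_i$. Then $\bR\in\cP$ and every port has load one. The switch size $N$ is $5$ in (i) and $12n=6T$ in (ii).

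Call a slot \emph{full} if it has $N$ deliveries. The added flows use equally many inputs and outputs of each group. In a full slot, therefore, $I_i$ serves a link flow if and only if $O_i$ does. So $e_1,e_2$ are served together, $e_3,e_4,e_5$ are served together, and service of $e_3$ implies service of $e_2$.

Consider $6n$ consecutive slots starting at a multiple of $6n$. We claim that either one of them is not full, or some packet of $e_1,\dots,e_5$ whose lifetime lies in this interval is not delivered. Suppose otherwise. Divide the interval into six pieces of $n$ slots, numbered $0,\dots,5$. Let $F_i$ and $G_i$ count the deliveries of $e_1$ and $e_3$ in piece $i$. Any two consecutive pieces form a lifetime of $e_1$ or $e_2$, and any three form a lifetime of $e_3$, $e_4$ or $e_5$. Hence
\[
F_i+F_{i+1}=1,\quad G_i+G_{i+1}+G_{i+2}=1,\quad G_i\le F_i
\]
whenever the indices are in range. Some $i\le2$ has $G_i=1$, and then $G_{i+3}=1$. This forces $F_i=F_{i+3}=1$, although $F_i+F_{i+3}=1$. The claim follows.

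Now suppose that $(1-\epsilon)\bR\in\cR$. In the first $t$ slots, the expected number of slots that are not full is at most $\epsilon Nt+o(t)$. The flows $e_1,\dots,e_5$ have total arrival rate $2/n$, so their expected number of undelivered packets is at most $2\epsilon t/n+o(t)$. The claim gives
\[
(N+2)\epsilon\ge\frac1{6n}=\frac1{3T}.
\]
We have $N+2=7$ in (i) and $N+2\le7T$ in (ii).
\end{IEEEproof}

\section{Conclusion}
For periodic flows whose deadlines equal their periods, the linear description of Deng \emph{et al.}\ is accurate up to a relative error $O(\log^2T/T)$, where $T\ge2$ is the shortest period. An error $\Omega(1/T)$ is unavoidable when flows may share input-output pairs. It remains open to remove the logarithmic factor, to find the right exponent with one flow per pair, and to attain the bound with a polynomial-time policy. We also do not know whether spare port capacity $T^{-1+o(1)}$ suffices to deliver every packet.

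\end{document}
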